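# Approximation of Stochastic Single-Machine Tardiness Problems: A Constant Factor for Bounded Overruns, and Tight Hardness in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of sequencing $k$ jobs with independent random processing times in advance, so as to minimize the expected total weighted tardiness, is studied for arbitrary weights and due dates. If no processing time can exceed $\kappa$ times its mean, a polynomial-time algorithm finds a sequence within a factor $(2\kappa+2)(1+\varepsilon)$ of the optimum, together with a lower bound certifying this. For symmetric distributions the factor is $6+\varepsilon$. If, instead, the processing times are given as sums of $w$ independent components, each linearly ordered across the jobs in the sense of the rule "safe jobs first", a randomized algorithm attains the factor $O(w\log k)$. Both guarantees are purely relative when the distributions involved are uniform or have an explicitly listed finite support. When distributions of finite variance can only be sampled, they hold with high probability and an additive error. Without structural assumptions, the factor $k^{1-\varepsilon}$ is NP-hard to achieve, already for two-point distributions with weights and probabilities written in binary. This nearly matches the factor of the classical min-max rule.

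**Keywords.** Stochastic scheduling, single-machine tardiness problem, approximation algorithms, convex order, hardness of approximation.

## 1 Introduction

A set $J=\{1,\dots,k\}$ of jobs, $k\ge2$, has to pass through one machine. Job $j$ has a due date $d_j\ge0$, a weight $\gamma_j\ge0$ and a random processing time $P_j\ge0$ with finite mean. The processing times are independent, and the sequence must be fixed before any of them is observed. For $S\subseteq J$ put $P(S)=\sum_{i\in S}P_i$; the same notation is used for other job data. For a permutation $x$, let $S_j(x)$ consist of $j$ and the jobs preceding it. The *stochastic single machine total tardiness problem* (SSMTTP) with weights reads:

$$\text{Minimize}\quad F(x)=\sum_{j\in J}\gamma_j\,\mathbf E\,[P(S_j(x))-d_j]^+ . \tag{1}$$

Its optimal value is denoted by $F^*$.

For deterministic processing times, good approximations are available. Lawler [18] gave a fully polynomial approximation scheme for equal weights. For arbitrary weights, Bansal and Pruhs [4] obtained a constant factor, which Cheung, Mestre, Shmoys and Verschae [7] lowered to $4+\varepsilon$. Quasi-polynomial schemes can be found in [2, 3].

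Much less is known about (1). Gutjahr, Hellmayr and Pflug [13] solved it by a stochastic branch-and-bound method, which converges to an optimum but is practical only for few jobs. They also proved the precedence rule "safe jobs first", and left open how much it helps computationally. There are optimal rules for certain exponential instances (Pinedo [22]). A factor 4 for equal weights and a common due date follows from Iwata, Tetali and Tripathi [15], and the factor $4+\varepsilon$ persists if only the due dates are random (Kasperski and Zieliński [16]). Hardness of exact computation caused by independent random jobs was recently shown for parallel machines in [21]. For (1) with arbitrary weights and due dates, we know of no published constant factor, even for the uniform distributions used in the experiments of [13].

Replacing the processing times by their means does not give one. Let $P_1$ be 0 or 2 with equal probability, and let $P_2=1$, $d_1=1$, $d_2=2$, $\gamma_1=1$. The mean values recommend the sequence $(1,2)$, whose true cost is $(1+\gamma_2)/2$, whereas $(2,1)$ costs 1. The methods of [4, 7] do not apply directly either. They cover demands on a fixed time axis, while in (1) the cost of a job depends on the entire distribution of the work before it.

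This article proves three results. The first two need a procedure for evaluating expected tardiness. We supply one with small relative error for finite and uniform distributions, and a sampling procedure with small absolute error for distributions of finite variance.

1. If $P_j\le\kappa\,\mathbf E P_j$ for all $j$, the factor $(2\kappa+2)(1+\varepsilon)$ is achievable in polynomial time (Theorem 3.1). The shapes of the distributions may differ from job to job. For $\kappa=1$ this is the deterministic guarantee of [7].
2. If the processing times are given as sums of $w$ independent components, each linearly ordered from safe to unsafe jobs, a randomized algorithm achieves the factor $O(w\log k)$ (Theorem 4.1). No boundedness is required.
3. In general, the factor $k^{1-\varepsilon}$ is NP-hard to achieve (Theorem 5.1). The hard instances have two-point distributions on small integers, but exponentially small probabilities and exponentially large weights.

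Section 2 recalls Lawler's backward rule and treats the evaluation of costs. Sections 3, 4 and 5 contain the three results in the order above. Section 6 lists open questions.

## 2 Backward Scheduling with Budgets

For any set $S\subseteq J$, whether or not it contains $j$, we call
$$g_j(S)=\gamma_j\,\mathbf E\,[P(S)-d_j]^+$$
the *price* of $j$ at $S$. Prices are nondecreasing in $S$. A vector $\beta=(\beta_j)$ of *budgets* is *feasible* if some permutation $x$ satisfies $g_j(S_j(x))\le\beta_j$ for all $j$. We then say that $x$ *respects* $\beta$; in this case $F(x)\le\beta(J)$. A nonempty set $B$ *blocks* $\beta$ if $g_j(B)>\beta_j$ for all $j\in B$.

**Lemma 2.1** (Lawler [17]; cf. Hodgson [14]). For any nondecreasing set functions $g_j$, the vector $\beta$ is feasible if and only if no set blocks it. A permutation respecting $\beta$ or a blocking set can be found with $O(k^2)$ evaluations.

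**Proof.** If $x$ respects $\beta$ and $j$ is the last job of $B$ in $x$, then $g_j(B)\le g_j(S_j(x))\le\beta_j$, so $B$ does not block. Conversely, start with $S=J$. Repeatedly remove a job $j\in S$ with $g_j(S)\le\beta_j$ and put it in the last free position. Either a permutation results, or the current $S$ blocks. □

Prices cannot always be computed exactly. We therefore work with the following assumption, where $0<\eta\le1$ and $\delta\ge0$ are given.

**Assumption E.** Let $Y$ be a sum of some of the processing times (in section 4: of their components), let $D\ge0$ be rational, and let $g=\gamma_j\mathbf E[Y-D-d_j]^+$. A procedure is available that returns a rational number $\hat g$ with
$$g\le\hat g\le(1+\eta)g+\delta. \tag{2}$$

An algorithm is called polynomial if its number of calls and its remaining work are polynomial in $1/\eta$ and in the length of the data and of the answers. All data are rational.

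If the total processing time has variance at most $\sigma^2$, sampling provides such a procedure for any $\delta>0$. The median of means of $O((1+\gamma_j^2\sigma^2\delta^{-2})\log(1/p))$ samples estimates $g$ within $\delta/2$ with probability $1-p$, and we add $\delta/2$. For inverse polynomial $p$, all calls succeed with high probability. For explicit distributions the absolute error can be avoided, by a rounding technique of the kind used by Li and Shi [19].

**Lemma 2.2.** If every summand is uniform on an interval or has an explicitly listed finite support, then (2) with $\delta=0$ can be achieved in time polynomial in the input length and $1/\eta$.

**Proof.** Let $Y$ have $n$ summands, and put $d=D+d_j$ and $\Delta=\max Y-d$. If $\Delta\le0$, return 0. Otherwise all summands lie within $\Delta/(2n)$ of their maxima with probability at least $2^{-\ell}$, where $\ell$ is polynomial in the input length. Hence $\mathbf E[Y-d]^+\ge2^{-\ell-1}\Delta$.

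Let $\lambda=1+\eta/(8n)$. To *round* a variable, raise each positive value of its tail function to the next number in $\{1,\lambda^{-1},\dots,\lambda^{-N}\}$. The result has the same maximum and at most $N+1$ atoms. We round all summands, convolve them one at a time, and round after each convolution. All atoms are sums of atoms of the rounded summands, so the numbers keep polynomial length.

Each of the at most $2n$ roundings turns the tail function $G$ of the complete sum into a function between $G$ and $\lambda G+\lambda^{-N}$. Since $\lambda^{2n}\le1+\eta/2$, the final tail function lies between the true one, $G_0$, and $(1+\eta/2)G_0+3n\lambda^{-N}$. Integration over $[d,d+\Delta]$ gives (2) as soon as $3n\lambda^{-N}\le\eta2^{-\ell-2}$, which holds for a polynomial $N$. □

We next restrict the budgets to a small grid. Run the backward rule, always removing the job of least estimated price. Let $x_0$ be the resulting permutation and $M$ the largest estimated price paid. Then
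$$F(x_0)\le kM,\qquad M\le(1+\eta)F^*+\delta. \tag{3}$$
For the second inequality, let $S$ be the set at which $M$ is paid. The last job of $S$ in an optimal permutation $x^*$ has price at most $F^*$ at $S$.

For $\delta=0$, this *min-max rule* thus attains the factor $(1+\eta)k$. If $M\le\delta$, then $F(x_0)\le k\delta$, and $x_0$ satisfies Theorems 3.1 and 4.1 below (with lower bound 0). So assume $M>\delta$.

Put $u=\eta M/k$, and let $\mathcal V$ be the set of multiples of $u$ in $[0,4kM]$. Let $\beta_j^*$ be the least multiple of $u$ with
$$\beta_j^*\ge(1+\eta)\,g_j(S_j(x^*))+\delta. \tag{4}$$
By (3),
$$|\mathcal V|\le4k^2/\eta+1,\qquad\beta^*\in\mathcal V^J,\qquad\beta^*(J)\le(1+\eta)^2(F^*+k\delta). \tag{5}$$

## 3 A Constant Factor for Bounded Overruns

Jobs with $P_j=0$ almost surely can be processed first at no cost and are disregarded.

**Definition 3.1.** An instance has *overrun at most $\kappa$* if positive rational numbers $m_j,b_j$ are given with
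$$m_j\le\mathbf EP_j,\qquad P_j\le b_j\ \text{ a.s.},\qquad b_j\le\kappa\,m_j .$$

We choose the time unit so that all $m_j$ and $b_j$ are integers. For an integer $D$ with $0\le D\le b(J)$, the price of $j$ with a *time credit* $D$ is
$$g_j(S,D)=\gamma_j\,\mathbf E\,[P(S)-D-d_j]^+ ,$$
so that $g_j(S,0)=g_j(S)$. Write
$$(S,D)\preceq(S',D')\quad\text{if}\quad b(S\setminus S')-m(S'\setminus S)\le D-D'.$$

**Lemma 3.1.** The relation $\preceq$ is transitive, and
$$g_j(\emptyset,0)=0,\qquad (S,D)\preceq(S',D')\ \Rightarrow\ g_j(S,D)\le g_j(S',D'). \tag{6}$$

**Proof.** The expression $b(S\setminus S')-m(S'\setminus S)$ equals $m(S)-m(S')+(b-m)(S\setminus S')$. Since $b\ge m$, it satisfies the triangle inequality, which gives transitivity. If $(S,D)\preceq(S',D')$, then
$$P(S)-D\ \le\ P(S\cap S')+m(S'\setminus S)-D'\ \le\ \mathbf E\big(P(S')-D'\mid P_i,\ i\in S\cap S'\big).$$
Tardiness is nondecreasing and convex, so Jensen's inequality yields (6). □

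The estimated prices need not satisfy (6), but they can be made to do so. For each job we store all answers, beginning with the answer 0 for $(\emptyset,0)$. When a new pair $\pi$ is queried, let $l$ be the largest stored answer for a pair $\preceq\pi$ (or 0 if there is none). Let $h$ be the smallest stored answer for a pair $\succeq\pi$ (or $\infty$). By transitivity and induction, $l\le h$. We answer with the point of $[l,h]$ closest to $\hat g$. This answer still satisfies (2), because $l\le(1+\eta)g_j(\pi)+\delta$ and $h\ge g_j(\pi)$.

Imagine that all remaining pairs are queried after the algorithm has stopped. The algorithm has then worked with fixed nonnegative functions that satisfy (2) and (6). *Until the end of the proof of Theorem 3.1, prices and feasibility refer to these functions.* By (4), $\beta^*$ is feasible. By (2), a permutation respecting $\beta$ still has true cost at most $\beta(J)$.

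Our algorithm follows the primal-dual pattern of Bar-Noy et al. [5] and Cheung et al. [7], with truncated coefficients as in Carr et al. [6]. The new element is the next lemma. In place of a fixed time axis, it constructs a reference sequence from the current budgets, and shows that every relevant blocking set is close to an initial segment of that sequence.

Call a feasible $\beta\ge\alpha$ *minimal over $\alpha$* if lowering any single coordinate $\beta_j>\alpha_j$ to $\alpha_j$ destroys feasibility.

**Lemma 3.2.** Given an infeasible $\alpha\ge0$, one can compute in polynomial time a set $U\subseteq J$, thresholds $\theta_j>\alpha_j$ and coefficients $a_j>0$ $(j\in U)$ such that
$$\Lambda(\beta)=\sum_{j\in U:\ \beta_j\ge\theta_j}a_j$$
has the following properties:

(i) $\Lambda(\beta)\ge1$ for every feasible $\beta$.

(ii) $\Lambda(\beta)\le2\kappa+2$ for every $\beta$ that is minimal over $\alpha$.

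**Proof.** Set $U_k=J$. For $t=k,\dots,1$, let $D_t$ be the least nonnegative integer such that some job $j_t\in U_t$ satisfies
$$g_{j_t}(U_t,D_t)\le\alpha_{j_t},$$
and put $U_{t-1}=U_t\setminus\{j_t\}$. The credit $b(J)$ always suffices, since $(U_t,b(J))\preceq(\emptyset,0)$. By (6), $D_t$ can be found by binary search.

Let $D=D_\tau$ be the largest of these credits. As $\alpha$ is infeasible, $D\ge1$. Define
$$U=U_\tau,\qquad\theta_j=g_j(U,D-1),\qquad a_j=\min(1,b_j/D).$$
The minimality of $D_\tau$ gives $\theta_j>\alpha_j$ for all $j\in U$. In both parts of the proof, let $x$ respect $\beta$, and let $A=\{j\in U:\beta_j\ge\theta_j\}$.

(i) It suffices to show $b(A)\ge D$. Suppose that $b(A)\le D-1$. If $A=U$, then $(U,D-1)\preceq(\emptyset,0)$, so the thresholds vanish, contradicting $\theta_j>\alpha_j$. Otherwise let $i$ be the last job of $U\setminus A$ in $x$. Then $U\setminus S_i(x)\subseteq A$, and hence $(U,D-1)\preceq(S_i(x),0)$. Therefore $\theta_i\le g_i(S_i(x))\le\beta_i$, contradicting $i\notin A$.

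(ii) Let $e\in A$. Then $\beta_e>\alpha_e$, so the vector obtained by lowering $\beta_e$ to $\alpha_e$ is blocked by some set $B_e$. This set also blocks $\alpha$. The last job $i$ of $B_e$ in $x$ satisfies $g_i(B_e)\le\beta_i$, so it can only be $e$. Thus
$$e\in B_e\subseteq S_e(x). \tag{7}$$

Let $t(e)$ be the least $t$ with $B_e\subseteq U_t$. Then $j_{t(e)}\in B_e$. We claim that
$$m(U_{t(e)}\setminus B_e)<D. \tag{8}$$
Otherwise $(B_e,0)\preceq(U_{t(e)},D_{t(e)})$. The price of $j_{t(e)}$ at $B_e$ would then be at most $\alpha_{j_{t(e)}}$, although $B_e$ blocks $\alpha$.

Now split $A$ into
$$A_1=\{e\in A:\ m(U\setminus B_e)<D\},\qquad A_2=A\setminus A_1 .$$
We show that each part, if nonempty, has total $m$-value less than $D$ after the deletion of one job.

(a) Let $e$ be the first job of $A_1$ in $x$. By (7), $A_1\setminus\{e\}\subseteq U\setminus B_e$. Hence $m(A_1\setminus\{e\})<D$.

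(b) Choose $e\in A_2$ with $t(e)$ largest. If $t(e)\ge\tau$, then $U\subseteq U_{t(e)}$, and (8) would put $e$ into $A_1$. So $t(e)<\tau$ and $B_e\subseteq U$. Together with $m(U\setminus B_e)\ge D$, this gives $(B_e,0)\preceq(U,D-1)$. Every $i\in A_2\setminus\{e\}$ therefore has $g_i(B_e)\le\theta_i\le\beta_i$, and so $i\notin B_e$. On the other hand, $i\in B_i\subseteq U_{t(i)}\subseteq U_{t(e)}$. By (8), $m(A_2\setminus\{e\})<D$.

Since $a_j\le1$ and $a_j\le\kappa m_j/D$, each part contributes at most $1+\kappa$ to $\Lambda(\beta)$. □

The algorithm raises budgets until they are feasible, and then withdraws the raises that have become superfluous.

**Budget Algorithm:**

> set $\alpha:=0$, $s:=0$, and $h_j(v):=v$ for all $j\in J$, $v\in\mathcal V$;
>
> **while** ($\alpha$ is infeasible)
> { set $s:=s+1$ and $\alpha^s:=\alpha$;
> compute $U,\theta,a$ by Lemma 3.2, and call the resulting function $\Lambda_s$;
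> among the pairs $j\in U$, $v\in\mathcal V$ with $v\ge\theta_j$, let $(i_s,v_s)$ minimize $h_j(v)/a_j$, and let $y_s$ be the minimum;
> for all these pairs, set $h_j(v):=h_j(v)-y_sa_j$;
> set $\alpha_{i_s}:=v_s$; }
>
> set $\beta:=\alpha$;
>
> **for** (all iterations $s$ in reverse order)
> { lower $\beta_{i_s}$ to $\alpha^s_{i_s}$ if $\beta$ remains feasible; }
>
> return a permutation $x$ respecting $\beta$.

**Theorem 3.1.** Under Assumption E, for every instance with overrun at most $\kappa$, one can compute in polynomial time a permutation $x$ and a number $L\le F^*$ with
$$F(x)\le(2\kappa+2)(1+\eta)^2\,(L+k\delta).$$

**Proof.** By Lemma 3.2(i), applied to $\beta^*$, the set of pairs in each iteration is nonempty. Each iteration strictly raises one budget within $\mathcal V$, so there are at most $k|\mathcal V|$ iterations. The numbers $y_s\ge0$ solve the triangular linear system expressing $h_{i_s}(v_s)=0$, and thus have polynomial length.

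The values $h_j(v)$ never increase and never become negative. With their final values, every $\beta'\in\mathcal V^J$ satisfies
$$\beta'(J)=\sum_jh_j(\beta'_j)+\sum_sy_s\Lambda_s(\beta'). \tag{9}$$
Put $Y=\sum_sy_s$. For $\beta'=\beta^*$, equation (9) and Lemma 3.2(i) give $Y\le\beta^*(J)$. By (5), the number $L=Y/(1+\eta)^2-k\delta$ is at most $F^*$.

After the reverse loop has treated iteration $s$, the vector $\beta$ is minimal over $\alpha^s$. For coordinate $i_s$ this has just been tested. For the other coordinates it follows by induction: they were not changed in iteration $s$, and lowering budgets cannot make an infeasible vector feasible. Hence $\Lambda_s(\beta)\le2\kappa+2$ at that moment. The inequality persists, since $\beta$ only decreases.

Each final budget $\beta_j$ is either 0 or some $v_s$ with $i_s=j$. In both cases $h_j(\beta_j)=0$. So (9) yields $F(x)\le\beta(J)\le(2\kappa+2)Y$. □

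A nonnegative variable that is symmetric about its mean never exceeds twice the mean. With Lemma 2.2 we obtain:

**Corollary.** If every processing time is uniform on an interval or has an explicitly listed symmetric finite distribution, problem (1) can be approximated within $6+\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.

Under Assumption E, the constant $2\kappa+2$ is likewise at most 8 for triangular distributions on nonnegative intervals. It is at most 14 for the PERT distributions of project planning, whose mean is at least one sixth of their maximum.

**Remark 1 (bounds for branch-and-bound).** A node of the search tree in [13] fixes the first jobs of the sequence. Add their total processing time to $P(S)$ in the prices of the remaining jobs, and redefine $g_j(S,D)=0$ whenever $b(S)\le D$. This preserves (6) and leaves the cost of every sequence unchanged. For $\delta=0$, Theorem 3.1 therefore supplies at every node an upper and a lower bound within a factor $(2\kappa+2)(1+\eta)^2$ of each other.

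**Remark 2 (dependence and other costs).** The distributions enter only through (2) and (6). If $m_j\le P_j\le b_j$ almost surely, then $(S,D)\preceq(S',D')$ implies $P(S)-D\le P(S')-D'$ pointwise. Given an evaluation procedure, the theorem then holds for arbitrarily dependent processing times and arbitrary nondecreasing job costs that vanish on $(-\infty,0]$. An example is the expected weighted number of tardy jobs.

## 4 Safe Jobs First as an Approximation Principle

Write $Y\le_{\rm icx}Y'$ if $\mathbf E\psi(Y)\le\mathbf E\psi(Y')$ for all nondecreasing convex $\psi$. Lemma 5.2 of [13] derives this relation from a smaller mean and a more concentrated distribution, and the precedence rule of [13] rests on it. We show that enough comparability in this order can replace the bound on overruns.

**Definition 4.1.** An instance has *$w$ ordered components* $(w\le k)$ if it is given in the form
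$$P_j=P_{1j}+\dots+P_{wj},$$
where all $P_{rj}$ are independent and nonnegative, and for each $r$ a linear order of $J$ is given along which $P_{rj}$ is nondecreasing with respect to $\le_{\rm icx}$.

**Special cases.** If the jobs are split into $w$ chains of the order $\le_{\rm icx}$, take one component per chain and set it to zero for the other jobs. In particular, every instance has $k$ ordered components. If $P_j=c_j+s_jZ_j$ with $c_j,s_j,Z_j\ge0$, and the $Z_j$ have only $h$ different distributions, then $h+1$ components suffice. Shifted exponential distributions, for example, have two.

Let $I_r(i)$ consist of $i$ and the jobs above it in the $r$th order. For a tuple $\mathbf S=(S_1,\dots,S_w)$ of job sets, put
$$g_j(\mathbf S)=\gamma_j\,\mathbf E\Big[\sum_r\sum_{i\in S_r}P_{ri}-d_j\Big]^+ .$$
A single set $S$ is identified with $(S,\dots,S)$. From now on, $g_j$ again denotes true prices.

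**Lemma 4.1.** If $|S_r\cap I_r(i)|\le|S'_r\cap I_r(i)|$ for all $r$ and $i$, then $g_j(\mathbf S)\le g_j(\mathbf S')$.

**Proof.** The $l$th highest job of $S'_r$ is at least as high as the $l$th highest job of $S_r$. Replace the summands accordingly by independent copies, one at a time. Conditioning on the other summands shows that no replacement lowers the price. The unmatched summands of $\mathbf S'$ are nonnegative. □

**Theorem 4.1.** Under Assumption E with $\eta=1$, for every instance with $w$ ordered components, a randomized algorithm finds in expected polynomial time a permutation $x$ with
$$F(x)\le O(w\log k)\,(F^*+k\delta).$$

**Proof.** We use the ellipsoid method in the round-or-cut manner of [6]. Put
$$\lambda=\lceil\ln(4wk^2|\mathcal V|)\rceil,\qquad T=9w\lambda=O(w\log k).$$
A *fractional budget* is a vector $z=(z_{jv})\ge0$ indexed by $J\times\mathcal V$. Its cost is $c(z)=\sum_{j,v}vz_{jv}$, and we write $y_j(\theta)=\sum_{v\ge\theta}z_{jv}$. Let $z^*$ be the incidence vector of $\beta^*$.

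(a) *Testing a fractional budget.* Start with $\theta_j=\infty$ for all $j$, and repeat the following stage. Put
$$p_j=\min(1,Ty_j(\theta_j)),\qquad U=\{j:p_j<1\}.$$
If $U=\emptyset$, *accept* $z$. Otherwise define
$$\mu_{ri}=\sum_{j\in U\cap I_r(i)}p_j,\qquad n_{ri}=\big\lfloor[\mu_{ri}/2-\lambda]^+\big\rfloor .$$
As $i$ descends the $r$th order, $n_{ri}$ grows in steps of at most one, and only at jobs of $U$. So there is a set $Q_r\subseteq U$ with $|Q_r\cap I_r(i)|=n_{ri}$ for all $i$. Let
$$\mathbf S=(U\setminus Q_1,\dots,U\setminus Q_w),$$
and let $\theta'_j$ be the estimate of $g_j(\mathbf S)$. If $y_j(\theta'_j)\le y_j(\theta_j)$ for all $j\in U$, *reject* $z$. Otherwise replace every $\theta_j$ by $\min(\theta_j,\theta'_j)$ and begin the next stage.

In each update some threshold reaches or passes a new grid point. Hence there are at most $k|\mathcal V|$ updates.

(b) *Rejection yields a separating inequality.* With the data of the rejecting stage, consider the following linear inequality in $z$:
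$$\sum_{j\in U}\ \sum_{r=1}^w\frac{y_j(\theta'_j)}{n_{rj}+1}\ \ge\ 1. \tag{10}$$

We first show that $z^*$ satisfies it. Let $A=\{j\in U:\beta^*_j\ge\theta'_j\}$, and suppose that $|A\cap I_r(i)|\le n_{ri}$ for all $r,i$. Then $|A|\le|U|/2$, so $U\setminus A$ has a last job $j$ in $x^*$. Lemma 4.1 gives
$$g_j(\mathbf S)\le g_j(U\setminus A)\le g_j(S_j(x^*)).$$
By (2) and (4), $\theta'_j\le\beta_j^*$, contradicting $j\notin A$. So $|A\cap I_r(i)|\ge n_{ri}+1$ for some $r,i$. Since $n_{rj}\le n_{ri}$ for $j\in I_r(i)$, these jobs alone contribute at least 1 to (10).

Next we show that the rejected $z$ violates (10). We have $y_j(\theta'_j)\le p_j/T$ on $U$. For fixed $r$, the $\mu_{rj}$ with $j\in U$ are the successive partial sums of the $p_j$. The jobs with $\mu_{rj}\le4\lambda$ thus contribute at most $4\lambda$ to $\sum_{j\in U}p_j/(n_{rj}+1)$. Every other job has $n_{rj}+1\ge\mu_{rj}/4$ and $\mu_{rj}-p_j\ge1$, and contributes at most
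$$\frac{4p_j}{\mu_{rj}}\le4\ln\frac{\mu_{rj}}{\mu_{rj}-p_j}.$$
These terms telescope to at most $4\ln k\le4\lambda$. The left side of (10) is therefore at most $8w\lambda/T<1$.

(c) *Acceptance yields a sequence.* Draw independent budgets $\beta_j\in\mathcal V$ with
$$\mathbb P(\beta_j\ge v)=\min(1,Ty_j(v))\qquad(v\in\mathcal V).$$
Acceptance implies $Ty_j(0)\ge1$, so these are probability distributions. Moreover, $\mathbf E\beta(J)\le Tc(z)$.

Fix a stage that ends with an update, and fix $r$ and $i$. The number $X$ of jobs $j\in U\cap I_r(i)$ with $\beta_j\ge\theta_j$ is a sum of independent indicators and has mean $\mu_{ri}$. Thus $\mathbf Ee^{-X}\le e^{-\mu_{ri}/2}$, and Markov's inequality gives $\mathbb P(X<n_{ri})\le e^{-\lambda}$. By the choice of $\lambda$, with probability at least $1/2$ all inequalities $X\ge n_{ri}$ hold and $\beta(J)\le4Tc(z)$. We repeat the draw until this happens.

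To each stage assign the set $B=\{j:\beta_j<\theta_j\}$, which is contained in $U$. These sets decrease from $J$ to $\emptyset$. Choose $x$ so that each of them is an initial segment.

If job $j$ leaves $B$ in an update, then $S_j(x)\subseteq B$ and $\theta'_j\le\beta_j$. The inequalities $X\ge n_{ri}$ of that stage say that
$$|B\cap I_r(i)|\le|(U\setminus Q_r)\cap I_r(i)|\quad\text{for all }r,i .$$
By Lemma 4.1,
$$g_j(S_j(x))\le g_j(B)\le g_j(\mathbf S)\le\theta'_j\le\beta_j .$$
Hence $F(x)\le4Tc(z)$.

(d) *Finding an accepted vector.* For $Z=0,u,2u,\dots$, run the ellipsoid method [11] with the constraints $z\ge0$ and $c(z)\le Z+u$, adding (10) whenever the current point is rejected.

For $Z=\beta^*(J)$, all these constraints hold on the cube $z^*+[0,\xi]^{J\times\mathcal V}$ with $\xi=1/(4k^3|\mathcal V|)$. The method must then reach an accepted point within a polynomial number of steps. We impose this step limit on every run. After at most $4k^3+1$ runs, we obtain an accepted $z$ with
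$$c(z)\le\beta^*(J)+u\le6(F^*+k\delta),$$
by (3) and (5). Part (c) now gives $F(x)\le24T(F^*+k\delta)$. □

## 5 Limits of Approximation

We now show that the dependence on $\kappa$ and $w$ cannot be avoided. A *monotone circuit* consists of input nodes and of AND and OR gates with two distinct children each; one gate is the output. Let $\mathrm{opt}(C)$ be the least number of inputs that must be true for $C$ to accept.

Problems of this type are a known source of hardness for scheduling under AND/OR precedence constraints (cf. [10]). Problem (1) has no precedence constraints, but independent rare delays can imitate them.

**Lemma 5.1.** A monotone circuit $C$ with at most $N$ nodes can be transformed in polynomial time into an instance of (1) with $k\le3N$ jobs and
$$\tfrac12k\cdot\mathrm{opt}(C)\le F^*\le3k\cdot\mathrm{opt}(C).$$
Each processing time takes two values, both integers between 1 and $18k^4+1$.

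**Proof.** Insert an identity gate on both wires entering each AND gate. The nodes of the resulting circuit are the jobs. Give them labels from $\{1,\dots,k\}$, all different except that the two identity gates entering an AND gate share a label. A job $j$ with label $l$ gets the *size*
$$a_j=6k^3+2kl^2+l .$$
Single sizes, sums of two sizes, and sums of at least three sizes lie in disjoint ranges. A sum of two sizes determines $l+l'$ by reduction modulo $2k$. It then determines $l^2+l'^2$, and hence the two labels.

Each job also gets a *target* $t_j$. By the preceding observation, the last column of the table lists all job sets of total size $t_j$.

| Job $j$ | Target $t_j$ | Sets of total size $t_j$ |
|---|---|---|
| OR gate with children $i,i'$ | $a_i+a_{i'}$ | $\{i,i'\}$ |
| AND gate with children $i,i'$ | $a_i=a_{i'}$ | $\{i\}$ and $\{i'\}$ |
| identity gate with child $i$ | $a_i$ | $\{i\}$ |
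| input | size of the output gate $o$ | $\{o\}$ |

Let $q=1/(19k^62^k)$. Job $j$ is *delayed* with probability $q^{a_j}$ and then takes time $1+2ka_j$; otherwise it takes time 1. Put
$$d_j=2kt_j-k,\qquad\gamma_j=\omega_jq^{-t_j},$$
where $\omega_j=1$ for inputs and $\omega_j=k$ for gates. All numbers have polynomial length.

Fix $x$, and let $\nu_j$ be the number of subsets of $S_j(x)$ of total size $t_j$. A given set $X\subseteq S_j(x)$ is exactly the set of delayed jobs in $S_j(x)$ with probability between $\frac12q^{a(X)}$ and $q^{a(X)}$. If $a(X)<t_j$, job $j$ is on time. If $a(X)=t_j$, its tardiness lies between $k$ and $2k$. The sets with $a(X)>t_j$ have total probability at most $2^kq^{t_j+1}$, and no tardiness exceeds $19k^5$. Consequently,
$$\tfrac12k\,\omega_j\nu_j\ \le\ g_j(S_j(x))\ \le\ 2k\,\omega_j\nu_j+1. \tag{11}$$

For the upper bound, take a smallest accepted set of inputs. Fill the sequence from the back with these inputs, then the true gates in topological order, then the other inputs, and then the other gates in topological order. The chosen inputs have $\nu_j=1$, and all other jobs have $\nu_j=0$. So $F^*\le2k\cdot\mathrm{opt}(C)+k\le3k\cdot\mathrm{opt}(C)$.

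For the lower bound, take any $x$. If some gate has $\nu_j\ge1$, then $F(x)\ge k^2/2$, which suffices. Otherwise every OR gate and every identity gate is followed by one of its children, and every AND gate by both. Make true exactly the inputs that follow $o$. By induction from the end of the sequence, $o$ and all nodes following it are true. Hence at least $\mathrm{opt}(C)$ inputs follow $o$, and each costs at least $k/2$ by (11). □

Dinur and Safra [9] proved that $\mathrm{opt}(C)$ is NP-hard to approximate within $2^{(\log N)^{1-\varepsilon}}$; see [8] for algorithms and conditional bounds. We need a larger gap as a tool, and include a proof. It draws on the use of dispersers by Umans [23], on hashing inside monotone circuits as in Marx [20], and on self-composition as in Alekhnovich et al. [1].

**Lemma 5.2.** Let $\varepsilon>0$ be fixed. A 3-CNF formula $\varphi$ with $n$ variables can be transformed in polynomial time into a number $N\ge n$ and a monotone circuit $C$ with at most $N$ nodes, such that $\mathrm{opt}(C)\le N^\varepsilon$ if $\varphi$ is satisfiable, and $\mathrm{opt}(C)\ge N^{1-\varepsilon}$ otherwise.

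**Proof.** Fix a rational $\zeta$ with $0<\zeta<\min(\varepsilon,1)/5$. We may assume that $n$ is large.

(a) *Encoding.* Guruswami, Umans and Vadhan [12] construct the following for every fixed $\zeta>0$ and every $2K\le2^n$: a polynomial-time computable map $\Gamma:\{0,1\}^n\times\{1,\dots,\Delta\}\to\{1,\dots,R\}$ with
$$\Delta=O\big((n\log 2K)^{1+1/\zeta}\big),\qquad R\le\Delta^2(2K)^{1+\zeta},$$
such that any $l\le2K$ strings have at least $l\Delta/2$ images in total.

Take $K=n^c$ with a constant $c$ so large that $n\Delta\le K^\zeta$. Then $K\le nR\le K^{1+3\zeta}$. The inputs of our first circuit are the pairs $(i,\rho)$ with $1\le i\le n$ and $1\le\rho\le R$. A binary string $s$ of length $i\ge1$ has the code
$$W(s)=\{(i,\Gamma(s0^{n-i},e)):1\le e\le\Delta\}.$$
Given a set $X$ of true inputs, call a string *admissible* if the codes of all its nonempty prefixes lie in $X$. If $|X|<K$, there are fewer than $2K$ admissible strings of each length.

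(b) *The circuit.* Represent a string $s$ of length $i$ by $2i$ *literal wires*, where wire $(l,b)$ is true if and only if $s_l=b$. By De Morgan's rules, every polynomial-time function of $s$ has a monotone circuit of polynomial size on these wires; constants are allowed for the moment. So for $b\in\{0,1\}$ there is a monotone circuit $\mathrm{Test}_{i,b}$ which, given $X$ and the wires of a string $s$ of length $i-1$, decides whether $W(sb)\subseteq X$. It is the conjunction over $\rho$ of the conditions "$(i,\rho)\notin W(sb)$ or $(i,\rho)\in X$".

Choose a prime $p$ with $2n^2K^2<p\le4n^2K^2$. For $r\in\mathbb Z_p$, let $H_r(s)=\sum_ls_lr^l\bmod p$. For each $r$ we build *registers* $(i,y)$ with $0\le i\le n$ and $y\in\mathbb Z_p$, each consisting of a flag and $2i$ literal wires. At level 0, only register $(0,0)$ has a true flag.

For $i\ge1$ and $b\in\{0,1\}$, call $(i-1,y-br^i)$ the *$b$-parent* of $(i,y)$. Let $Z_b$ be the conjunction of the flag of this parent and of $\mathrm{Test}_{i,b}$ applied to its wires. Register $(i,y)$ is defined as follows:

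- its flag is $Z_0\vee Z_1$;
- its wire $(i,b)$ is $Z_b$;
- for $l<i$, its wire $(l,b')$ is true if, for some $b$, both $Z_b$ and wire $(l,b')$ of the $b$-parent are true.

The circuit $C_1$ accepts if, for every $r$, some register $(n,y)$ has a true flag and a true literal wire in every clause of $\varphi$. It also accepts if all inputs are true. Its size is at most $K^{c'}$ for a constant $c'$.

(c) *The gap.* By induction and monotonicity, an admissible string $s$ of length $i$ makes the flag and the literals of $s$ true in register $(i,H_r(s))$, for every $r$. If $\varphi$ is satisfiable, the codes of the prefixes of a satisfying assignment therefore form an accepted set. So $\mathrm{opt}(C_1)\le n\Delta\le K^\zeta$.

Now let $|X|<K$. Two different strings of equal length collide under $H_r$ for at most $n$ values of $r$. There are fewer than $2nK^2$ pairs of admissible strings of equal length. Hence, for some $r$, the map $H_r$ is injective on the admissible strings of each length.

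For this $r$, we claim that register $(i,y)$ has a true flag and represents exactly the admissible string of length $i$ with hash value $y$, if there is one, and is entirely false otherwise. This holds at level 0. If it holds at level $i-1$, then $Z_b$ is true exactly when some admissible string of length $i$ ends in $b$ and has hash value $y$. By injectivity this happens for at most one $b$, and the claim follows for level $i$.

Acceptance of $X$ would thus exhibit a satisfying assignment. So $\mathrm{opt}(C_1)\ge K$ if $\varphi$ is unsatisfiable. In either case $C_1$ rejects the empty set and accepts the full set, so its constants can be eliminated.

(d) *Composition.* Obtain $C_{t+1}$ from $C_t$ by replacing each input with a separate copy of $C_1$. Then $\mathrm{opt}(C_t)=\mathrm{opt}(C_1)^t$, and $C_t$ has at most $tK^{(1+3\zeta)t+c'}$ nodes. Choose a constant $t\ge(c'+1)/\zeta$ such that $\zeta t$ is an integer. Then the number of nodes is at most $N=K^{(1+4\zeta)t}$. Since $K^{\zeta t}\le N^\varepsilon$ and $K^t\ge N^{1-\varepsilon}$, the circuit $C=C_t$ has the required properties. □

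**Theorem 5.1.** For every fixed $\varepsilon>0$, it is NP-hard to approximate (1) within $k^{1-\varepsilon}$. This holds for independent two-point distributions on positive integers of size $O(k^4)$, with weights and probabilities written in binary.

**Proof.** Apply Lemma 5.2 with $\varepsilon/3$, and then Lemma 5.1. Satisfiable formulas give $F^*\le3kN^{\varepsilon/3}$, and unsatisfiable ones give $F^*\ge\frac12kN^{1-\varepsilon/3}$. Since $k\le3N$, the quotient of these bounds exceeds $k^{1-\varepsilon}$ for large $N$. The processing times are small integers, so $F(x)$ can be computed exactly in polynomial time by convolution. An approximate solution would therefore decide satisfiability. □

By (3) and Lemma 2.2, the exponent in Theorem 5.1 is best possible. The hard instances have overrun $O(k^4)$ and, like all instances, $k$ ordered components. This gives:

**Corollary.** Unless P = NP, no polynomial-time algorithm attains the factor $O(\kappa^{1/4-\varepsilon})$ for all $\kappa$, or the factor $w^{1-\varepsilon}(\log k)^{O(1)}$ for all $w$. For randomized algorithms the same holds unless NP $\subseteq$ BPP.

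## 6 Conclusion

For independent processing times with explicitly listed finite distributions, the best polynomial-time factor for the weighted SSMTTP is $k^{1-o(1)}$, unless P = NP. Two natural conditions change this completely. Bounded overruns allow a constant factor, together with lower bounds of the same quality for branch-and-bound. A bounded number of components ordered from safe to unsafe jobs allows a logarithmic factor. In the worst-case sense, the order behind the precedence rule of Gutjahr, Hellmayr and Pflug thus has considerable computational value. The algorithms have not been tested experimentally.

Several questions remain open. Our hardness result does not exclude an approximation scheme for fixed $\kappa$, or a constant factor for fixed $w$. It needs very large weights, and so does not settle the unweighted problem. Finally, all results concern sequences fixed in advance; policies that re-schedule after observing processing times are not covered.
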